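# Orchestra Unplugged: A Short Proof of the Clusterability Bound via Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The federated learning method Orchestra (Lubana et al., 2022) rests on a generalization bound: an augmentation-invariant model whose representations form equal, well-separated clusters has small linear probe error. The original argument estimates a spectral contrastive loss and then invokes a theorem on approximate minimizers of that loss. We give a direct proof in three steps: sort level sets by conductance, take the trace of a projection, and choose a basis. It uses no spectral graph theory, covers the idealized and federated settings together, and gives a sharper bound with explicit constants. We follow the conventions of the original proof, and show by example that the printed statement cannot be read without them.

## 1. Introduction

In *unsupervised federated learning*, clients train a shared representation without labels and without pooling their data. In Orchestra, each client clusters its own representations, and a server groups the resulting centroids into $G$ global clusters. The main theorem of Lubana et al. (2022, Prop. 3.2) bounds the linear probe error of the trained model by

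$$\mathcal E(f)<\zeta_{\mathcal X}+\mathcal O\big(\gamma(1-c^2)+2\delta+(G-1)\delta^2\big).\tag{1}$$

Here $\zeta_{\mathcal X}$ depends on the data distribution, $\delta$ measures mixing between clusters, and $\gamma<1.5$ is a constant. A fraction $c$ of the samples receive the cluster they would get in the *idealized setting*, where the server clusters all representations itself. Their Prop. 3.1 is the bound for that setting, with $c=1$.

The only earlier argument for (1) that we know is the original one. It bounds a spectral contrastive loss by counting pairs of samples within and across clusters, once for each setting. It then applies Theorem 4.2 of HaoChen et al. (2021), which in turn needs low-rank approximation, a higher-order Cheeger inequality, and a perturbation analysis. We remove both stages by constructing the linear probe directly. Our contributions are as follows.

- **A Short Proof (§A):** We derive (1) from two elementary lemmas, using no outside result.
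- **A Sharper Bound (§3):** The logarithm in $\zeta_{\mathcal X}$ and the term $2\delta$ disappear, and a weaker connectivity requirement suffices.
- **Limits of the Statement (§B):** Two examples show why (1) must be read as in its original proof. Our proof does not depend on them.

## 2. Preliminaries

**Consistency and Expansion:** Our framework is the augmentation graph of HaoChen et al. (2021). The closest argument in spirit is due to Wei et al. (2021), who show combinatorially that a consistent clustering with large enough clusters recovers the classes. They use one cluster per class and assume that each class expands. HaoChen and Ma (2023) obtain linear probe bounds when the feature dimension equals the number of internally well-connected clusters.

**Dimension and Linear Probes:** Dubois et al. (2022) show that an invariant representation spanning enough dimensions can linearly realize every invariant labelling. Our last step uses that idea. Lemma A.2 is a weighted form of a standard trace estimate for isotropic vectors (cf. Lee et al., 2014). It is related to the fact that perturbed identity matrices have high rank (Alon, 2009).

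**Notations:** As in HaoChen et al. (2021), data spaces are finite. A point $x\sim\mathcal X$ has a label $y(x)\in[M]$ and two conditionally independent augmentations $\tilde x,\tilde x'$. The clients jointly hold a list $X$ of $N>2$ samples. We write $\Pr$ for population probabilities and $\Pr_X$ when $x$ is uniform on $X$. The linear probe error of a representation $f$ with values in $\mathbb R^D$ is

$$\mathcal E(f)=\min_{W\in\mathbb R^{D\times M}}\Pr[\arg\max W^Tf(x)\ne y(x)],$$

with ties counted as errors. Centroids $\mu\in\mathbb R^{D\times G}$ define unit *score vectors* $s(x)=\mu^Tf(x)/\|\mu^Tf(x)\|$ and assignment probabilities $P_f(x)=\sigma(s(x))$, where $\sigma$ is the softmax. The loss $\mathcal L$ averages the cross-entropy $\mathcal H(P_f(x),P_f(\tilde x))$ over clients, samples and augmentations.

We make the same *recoverability* assumption as the original analysis, in the form given by HaoChen et al.: some classifier $U$ satisfies $\Pr[U(\tilde x)\ne y(x)]\le\phi$.

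A nonempty set $S$ of augmented points has *conductance* $\kappa(S)=\Pr[\tilde x'\notin S\mid\tilde x\in S]$. Let $\rho_m$ be the minimum of $\max_i\kappa(S_i)$ over partitions of the augmented points into $m$ nonempty sets, or $1$ if there is no such partition. Merging two parts cannot raise this maximum, so $\rho_m\le\rho_{m+1}\le1$. The constant in (1) is

$$\zeta_{\mathcal X}=\phi\ln G/\rho_{\lfloor G/2\rfloor}.$$

A quotient with zero denominator is read as $+\infty$.

**Conventions:** Three features of (1) are fixed only in the appendix of Lubana et al. We adopt them from there.

1. *Minimizers.* "$f$ minimizes $\mathcal L$" means that assignments match exactly on the training data: $s(\tilde x)=s(x)$ for all $x\in X$ and all their augmentations. This is the only use the original proof makes of minimality. Nothing is assumed outside $X$.
2. *Mixing.* The idealized clusters have $N/G$ samples each, and $|s_g(x)|\le\delta$ when sample $x$ lies outside cluster $g$. The original proof also applies $\delta$ to unit score vectors, and it needs the absolute value (or nonnegative scores) to multiply these inequalities. We require the bound only for consistently assigned samples.
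3. *Hidden terms.* The $\mathcal O$ absorbs an additive term $N/(G(N-1))$, as that appendix states. Its constant depends on $N$ and on Rademacher complexity. Through an eigenvalue gap in the theorem of HaoChen et al., it also depends on the augmentation graph.

**Sampling Error:** To make the hidden constant explicit, let $\varepsilon$ be any bound on $|\Pr-\Pr_X|$ over the events

$$\{s(\tilde x)\ne s(x)\}\qquad\text{and}\qquad\{(s(x),y(x))\in A\},\quad|A|\le G.$$

This is not an extra assumption, since $\varepsilon=1$ always qualifies. If the sample is identified with the population, we may take $\varepsilon=0$.

For i.i.d. samples, let $\mathcal Q$ be the class of conditional probabilities of these events given $x$, over all admissible $f$ and $\mu$. With probability at least $1-\beta$ we may take $\varepsilon=2\mathfrak R_N(\mathcal Q)+\sqrt{\ln(2/\beta)/(2N)}$, where $\mathfrak R_N$ is Rademacher complexity (Mohri et al., 2018, Thm. 3.3). This fact only indicates the size of $\varepsilon$. Our results are deterministic.

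## 3. Clusterability: An Arrangement for Two Instruments

We first treat a single balanced clustering, as in the idealized setting. The proof needs only an average measure of mixing.

**Definition 3.1** ($\theta$, Off-Cluster Mass). An assignment $a:X\to[G]$ is *balanced* if it takes each value $N/G$ times. Its off-cluster mass is

$$\theta=\frac1N\sum_{x\in X}\sum_{g\ne a(x)}s_g(x)^2.$$

**Proposition 3.2.** *Let $\mu$ be any centroids and $a$ any balanced assignment. If $f$ minimizes $\mathcal L$, then*

$$\mathcal E(f)\le\frac{4\phi+7\varepsilon}{\rho_{G+1}}+2\theta.\tag{2}$$

The reason is as follows. The pair (score, label) rarely changes under augmentation, so $G$ values of this pair cover most of the data. Balance and small $\theta$ force the corresponding scores to span nearly $G$ dimensions. *Hence nearly all of these scores are linearly independent, and a linear probe can label independent vectors as it likes.*

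In the idealized setting, $\theta\le(G-1)\delta^2$. Local clustering needs no separate analysis, because each inconsistently assigned sample contributes at most $1/N$ to $\theta$. This gives the main theorem.

**Proposition 3.3.** *Let $G>4M+2$. Let $\mu$ be the global centroids, computed from either the representations or the local centroids. Suppose at least a fraction $c$ of the samples are consistently assigned, and $f$ minimizes $\mathcal L$. Then*

$$\mathcal E(f)\le\frac{4\phi+7\varepsilon}{\rho_{G+1}}+2(1-c)+2(G-1)\delta^2.\tag{3}$$

*In particular, (1) holds. With $\gamma=1$ and $C=54+7G\varepsilon/\rho_{G+1}$,*

$$\mathcal E(f)<\zeta_{\mathcal X}+C\Big(\frac{N}{G(N-1)}+\gamma(1-c^2)+2\delta+(G-1)\delta^2\Big).\tag{4}$$

*If the mixing bound holds for every sample, the terms in $c$ can be deleted from (3) and (4).*

The last sentence covers the variant in the original appendix, which applies the mixing bound to every sample and lets $\gamma$ decay with $G$. We have $C\le61$ once $\varepsilon\le\rho_{G+1}/G$. The original assumption that the hypothesis class contains a minimizer of the spectral loss is not needed.

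The change from $\rho_{\lfloor G/2\rfloor}$ to $\rho_{G+1}$ makes (3) more informative than (1). Suppose the sample is the whole population and $\theta<1/2$. By Lemma A.2, $s$ takes more than $G/2$ values. Its level sets have conductance zero, so $\zeta_{\mathcal X}$ is infinite.

In contrast, $\rho_{G+1}$ can be large in this situation. Let the data form $G$ groups, with augmentation redrawing a point from its own group. Among any $G+1$ parts, one holds a strict majority of no group, so $\rho_{G+1}\ge1/2$.

## 4. Conclusion

The guarantee behind Orchestra follows from comparing two counts. Connectivity limits how many values an invariant representation can take on most of the data, and balanced clusters force those values to span almost as many dimensions. Like the original argument, ours uses exact invariance on the training set. We make no claim about models whose training scores are only approximately invariant.

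## References

- Alon, N. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 18, 2009.
- Dubois, Y., Hashimoto, T., Ermon, S., and Liang, P. Improving self-supervised learning by characterizing idealized representations. *NeurIPS*, 2022. arXiv:2209.06235.
- HaoChen, J. Z. and Ma, T. A theoretical study of inductive biases in contrastive learning. *ICLR*, 2023. arXiv:2211.14699.
- HaoChen, J. Z., Wei, C., Gaidon, A., and Ma, T. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021. arXiv:2106.04156.
- Lee, J. R., Oveis Gharan, S., and Trevisan, L. Multiway spectral partitioning and higher-order Cheeger inequalities. *Journal of the ACM*, 61(6), 2014.
- Lubana, E. S., Tang, C. I., Kawsar, F., Dick, R. P., and Mathur, A. Orchestra: Unsupervised federated learning via globally consistent clustering. *ICML*, 2022. arXiv:2205.11506.
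- Mohri, M., Rostamizadeh, A., and Talwalkar, A. *Foundations of Machine Learning*, 2nd ed. MIT Press, 2018.
- Wei, C., Shen, K., Chen, Y., and Ma, T. Theoretical analysis of self-training with deep networks on unlabeled data. *ICLR*, 2021. arXiv:2010.03622.

# Appendix

§A contains the complete proof. §B examines the conventions of §2.

## A. Deferred Proofs

Write $\rho=\rho_{G+1}$. We assume $\rho>0$, since otherwise all the bounds are infinite.

### A.1. Two Lemmas

**Lemma A.1** (Few Values). *Let $t$ and $\tilde t$ be functions on original and augmented points, respectively, with $\Pr[\tilde t(\tilde x)\ne t(x)]\le u$. Then some set $A$ of at most $G$ values satisfies $\Pr[t(x)\notin A]\le2u/\rho$.*

*Proof.* Sort the level sets of $\tilde t$ by increasing conductance. Let $A$ consist of the values on the first $G$ of them (on all, if there are fewer), and let $R$ be the union of the rest. Put

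$$w=\Pr[\tilde x\in R],\qquad \ell=\Pr[\tilde x\in R,\ \tilde t(\tilde x')\ne\tilde t(\tilde x)].$$

If $R$ is nonempty, $\ell/w$ is a weighted average of the conductances of the level sets in $R$. It is therefore at least the conductance of each of the first $G$ sets. It is also at least $\kappa(R)$, since leaving $R$ changes $\tilde t$. These $G+1$ sets form a partition, so $w\le\ell/\rho$. This also holds when $R$ is empty.

Let $Z$ be the event that $\tilde t(\tilde x)$ or $\tilde t(\tilde x')$ differs from $t(x)$. Then $\ell\le\Pr[Z]\le2u$. If $t(x)\notin A$ and $Z$ fails, then $\tilde x\in R$ and $\tilde t(\tilde x')=\tilde t(\tilde x)$. Hence

$$\Pr[t(x)\notin A]\le2u+(w-\ell)\le2u+(1/\rho-1)\ell\le2u/\rho.\qquad\square$$

For $S\subseteq X$, define the weight $\nu(S)=\frac1N\sum_{x\in S}s_{a(x)}(x)^2$. Since scores are unit vectors, $\nu(S)\le|S|/N$ and $\nu(X)=1-\theta$.

**Lemma A.2** (Many Dimensions). *If the scores of the samples in $S$ lie in a subspace of dimension $r$, then $\nu(S)\le r/G$.*

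*Proof.* Let $\Pi$ be the orthogonal projection onto that subspace. For $x\in S$, we have $s_g(x)^2=\langle\Pi e_g,s(x)\rangle^2\le\|\Pi e_g\|^2=\Pi_{gg}$. Since $a$ is balanced, $\nu(S)\le\operatorname{tr}(\Pi)/G=r/G$. $\square$

### A.2. Proposition 3.2

*Proof.* Put $t(x)=(s(x),y(x))$ and $\tilde t(\tilde x)=(s(\tilde x),U(\tilde x))$. For a set $J$ of such pairs, write $X_J=\{x\in X:t(x)\in J\}$.

Scores are invariant on $X$, so $\Pr[s(\tilde x)\ne s(x)]\le\varepsilon$, and Lemma A.1 applies with $u=\phi+\varepsilon$. It gives a set $A$ of at most $G$ pairs with

$$1-\nu(X_A)\le\theta+\Pr\nolimits_X[t(x)\notin A]\le\theta+\frac{2(\phi+\varepsilon)}{\rho}+\varepsilon.\tag{5}$$

Let $r$ be the dimension of the span of the scores in $A$. Choose a set $B\subseteq A$ of $r$ pairs whose scores form a basis of this span. By Lemma A.2, $\nu(X_A)\le r/G$, and each of the at most $G-r$ pairs in $A\setminus B$ carries weight at most $1/G$. Thus

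$$\nu(X_B)\ge\nu(X_A)-\frac{G-r}{G}\ge2\nu(X_A)-1.\tag{6}$$

By linear independence, some matrix $Q$ satisfies $Qv=e_m$ for every $(v,m)\in B$. Take $W=\mu Q^T$. Whenever $t(x)\in B$, we have $W^Tf(x)=\|\mu^Tf(x)\|\,e_{y(x)}$, so this probe is correct. By (5), (6) and $\rho\le1$,

$$\mathcal E(f)\le\Pr[t(x)\notin B]\le1-\nu(X_B)+\varepsilon\le2\theta+\frac{4(\phi+\varepsilon)}{\rho}+3\varepsilon\le2\theta+\frac{4\phi+7\varepsilon}{\rho}.\qquad\square$$

### A.3. Proposition 3.3

*Proof.* Let $a$ be the idealized assignment, which is balanced. The sum $\sum_{g\ne a(x)}s_g(x)^2$ is at most $(G-1)\delta^2$ for a sample obeying the mixing bound, and at most $1$ for any other. So $\theta\le(1-c)+(G-1)\delta^2$, and the first term is absent if every sample obeys the bound. Substituting into (2) gives (3).

If $G\le54$, the right side of (4) exceeds $1$. If $G\ge55$, then $4<\ln G$ and $\rho\ge\rho_{\lfloor G/2\rfloor}$, so $4\phi/\rho\le\zeta_{\mathcal X}$. Together with $7\varepsilon/\rho<C/G$ and $1-c\le1-c^2$, this turns (3) into (4). $\square$

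## B. Additional Results

Lubana et al. take $f$ from a class $\mathcal F$ that contains a global minimizer of

$$L_{\rm spec}=-2\,\mathbb E_X[s(x)^Ts(\tilde x)]+\|\Sigma\|_F^2,\qquad\Sigma=\mathbb E_X[s(x)s(x)^T],$$

where scores are unit vectors. The following examples satisfy this assumption too.

In both examples, $G\ge16$, the label $y\in\{1,2\}$ is uniform, and $X$ contains each point $(y,g)\in\{1,2\}\times[G]$ equally often. We take $f(y,g)=e_g$. Client $g$ holds the points $(\cdot,g)$ and sends the centroid $e_g$, so $\mu=I$, $\delta=0$ and $c=1$.

The augmentation graph will have the two classes as its connected components. Hence $\phi=0$, $\rho_{\lfloor G/2\rfloor}>0$ and $\zeta_{\mathcal X}=0$. Yet $f$ is independent of the label, so $\mathcal E(f)\ge1/2$. A bound of the form (4) then needs $C>G/4$, within a constant factor of the trivial choice $C=G$.

### B.1. The Hidden Terms Are Needed

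Add two unsampled points $(1,0)$ and $(2,0)$ to the population, each with probability $p/2$ and with $f(y,0)=e_1$. Keep the other points equally likely. Let augmentation send $(y,0)$ to $(y,g)$ with $g$ uniform in $[G]$, and fix all other points.

Scores are invariant on $X$. Also $L_{\rm spec}(f)=-2+1/G$, which is optimal because $\operatorname{tr}\Sigma=1$. So $\mathcal F=\{f\}$ is admissible.

Without the additive term, (1) would read $\mathcal E(f)<0$. Moreover, $N$ can be arbitrarily large and $\varepsilon=p$ arbitrarily small, so the factor $1/\rho_{G+1}$ cannot be dropped from $C$.

### B.2. Being Best in the Class Is Not Enough

Now let $X$ be the whole population, so $\varepsilon=0$, and let $G$ be a power of two. Let augmentation redraw $g$ uniformly with probability $p>0$.

Consider any unit score map, and let $\lambda_1\ge\dots\ge\lambda_G$ be the eigenvalues of its matrix $\Sigma$. The second moment matrix of $\mathbb E[s\mid y]$ has rank at most two and is dominated by $\Sigma$, so its trace is at most $\lambda_1+\lambda_2$. Therefore

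$$L_{\rm spec}\ge-2(1-p)-2p(\lambda_1+\lambda_2)+\sum_i\lambda_i^2.$$

Choose orthogonal $\pm1$-valued Walsh functions $\chi_1,\dots,\chi_G$ with $\chi_1=1$ and $\chi_2=(-1)^y$. For any probability vector $\lambda$, the map $f^*=(\sqrt{\lambda_i}\,\chi_i)_i$ attains the right side. The best $\lambda$ thus gives a global minimizer $f^*$, and this $\lambda$ tends to the uniform vector as $p\to0$.

The entropy of $\sigma(v)$ equals $\ln G-\int_0^1\tau\operatorname{Var}_{g\sim\sigma(\tau v)}(v_g)\,d\tau$, which is at least $\ln G-\frac12\max_gv_g^2$. Cross-entropy is at least entropy, so with the centroids held fixed,

$$\liminf_{p\to0}\mathcal L(f^*)\ge\ln G-\frac1{2G}.$$

On the other hand, since $G\ge16$,

$$\lim_{p\to0}\mathcal L(f)=\ln(G+e-1)-\frac e{G+e-1}\le\ln G+\frac{e-1}{G}-\frac e{G+e-1}<\ln G-\frac1{2G}.$$

For small $p$, the label-independent model $f$ therefore has the least loss in $\mathcal F=\{f,f^*\}$. So the first convention cannot be weakened to optimality within $\mathcal F$.
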